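# On the Computational Complexity of Learning for Blind Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the signal and the noise are Gaussian and the forward operator is known, the best reconstruction is linear. When the operator is random, the best linear estimator (LMMSE) has an error floor, and one may hope that a learned nonlinear estimator will remove it whenever the measurement allows. We study this question for the blind deconvolution of a white Gaussian signal, with a Gaussian kernel and white Gaussian noise of any fixed level. We prove that this model is universal: every Bayesian inference problem sampled by Boolean formulas reduces to it with polynomial overhead. The blind Bayes risk then interpolates between the non-blind Wiener risk and the blind LMMSE risk, with weight equal to the optimal error of the embedded problem. As a consequence, Gaussian blind problems are hard on average if and only if one-way functions of logarithmic depth exist. In that case there are kernel distributions for which the Bayes estimator matches the non-blind Wiener filter, while no estimator of polynomial size improves on the LMMSE, however it is trained.

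## 1 Introduction

In a blind inverse problem, a signal $x$ has to be recovered from

$$y=Ax+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\beta I),\tag{1}$$

without observing the operator $A$. Joint maximum a posteriori estimation of $(x,A)$ can favor the no-blur solution, with both handcrafted and learned priors [2, 3]. This makes the minimum mean square estimator (MMSE) $\mathbb E[x\mid y]$ the natural target for learning.

Buskulic, Calatroni, Rosasco and Villa [1] analyze its linear counterpart, which depends only on the first two moments of $x$, $A$ and $\varepsilon$ (see also [4]). Their error bound has three terms, due to noise, sampling and operator uncertainty. The last does not decrease with the noise level or the number of training pairs. They propose nonlinear estimators and neural networks as the next step.

The simplest setting for that step makes $x$, $A$ and $\varepsilon$ Gaussian, so that the moments used in [1] specify the whole model. The posterior of $x$ given $(y,A)$ is then Gaussian, and so is that of $A$ given $(y,x)$. Can the blind MMSE be approximated efficiently in this case?

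Earlier work points in both directions. Blind deconvolution with random subspace constraints is tractable [5], whereas feasibility for phase retrieval is NP-hard on adversarial data [6]. Gupta et al. [7] derive hardness of posterior sampling on typical data from one-way functions, by building the function into a non-Gaussian prior. Lattice assumptions give hardness for particular problems with Gaussian designs [8, 9, 10]. None of these results covers (1) with all three distributions Gaussian.

**Contributions.**

(i) We prove, without any hardness assumption, that Gaussian blind deconvolution can simulate every inference problem sampled by Boolean formulas (Theorem 1). The main step shows that moduli of jointly Gaussian complex variables can disclose a prescribed function of hidden bits and essentially nothing else (Theorem 2).

(ii) We give a necessary and sufficient condition for Gaussian blind problems to be hard. Under this condition, the LMMSE can be optimal among efficient estimators even when blindness has no statistical cost (Theorem 3).

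The notion of encoding we use comes from the randomizing polynomials of Ishai and Kushilevitz [11]. Over finite fields, they showed that degree three suffices and that perfectly private encodings of degree two are very restricted. Ours have degree two, Gaussian randomness and a small statistical error. Statistical error also yields universality in the different model of additive encodings [12]. Our construction uses conditional disclosure [13], series–parallel amplification [14] and Arıkan's polarization [15]. The rate estimate follows [16], and polarization separates two channels as in wiretap coding [17].

### 1.1 Notations

We write TV and KL for total variation and relative entropy. Conditional entropies are in bits. A *form* is a real- or complex-valued affine function of a real standard Gaussian vector. The symbol $\mathrm{poly}(\cdot)$ denotes a quantity bounded by a fixed polynomial. Implicit constants may depend on the fixed parameters $\beta$ and $\varphi$ introduced below. The class $\mathrm{NC}^1$ consists of the families of functions computed by Boolean formulas of polynomial size, or equivalently by circuits of logarithmic depth. All circuit families are non-uniform.

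## 2 Gaussian models for blind inverse problems

For $x\in\mathbb R^D$, the risk of an estimator is

$$\mathcal R(\hat x)=D^{-1}\mathbb E\|\hat x(y)-x\|^2 .$$

Let $\mathcal R_{\rm lin}$, $\mathcal R_{\rm Bayes}$ and $\mathcal R_{\rm or}$ be the risks of the LMMSE, of $\mathbb E[x\mid y]$ and of the oracle $\mathbb E[x\mid y,A]$. Thus $\mathcal R_{\rm or}\le\mathcal R_{\rm Bayes}\le\mathcal R_{\rm lin}$.

### General assumptions

Every problem that we construct satisfies the following.

- **(A-1)** $x$, $A$ and $\varepsilon$ are independent and Gaussian. Singular covariances are allowed.
- **(A-2)** $A$ is a circular convolution on $\mathbb Z_D$ with a real kernel.
- **(A-3)** $x\sim\mathcal N(0,I)$ and $\mathbb E[A^\top A]=I$.

The operators share the Fourier basis, with complex eigenvalues $\lambda_\omega$. The source condition $C_{xx}=(\mathbb E[A^\top A])^\alpha$ of [1] holds for every $\alpha$, and $C_{yy}=(1+\beta)I$ is perfectly conditioned. The LMMSE is $(\mathbb EA)^\top y/(1+\beta)$, so that

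$$\mathcal R_{\rm lin}=\frac{\beta+D^{-1}\sum_\omega\operatorname{Var}\lambda_\omega}{1+\beta},\qquad \mathcal R_{\rm or}=\frac1D\sum_\omega\mathbb E\frac{\beta}{|\lambda_\omega|^2+\beta}.\tag{2}$$

The average variance in (2) is the operator uncertainty term of [1], per coordinate.

### Efficient estimators

An estimator of size $K$ is a randomized Boolean circuit of size $K$ that reads $y$ to finite precision. Neural networks, iterative solvers and diffusion samplers of polynomial size, precision and running time are all estimators of polynomial size. The circuit may depend arbitrarily on the distribution of $(x,A)$. A lower bound for such circuits therefore holds for any amount of training data and training time.

## 3 Efficient reconstruction of $x$

**Definition 1.** An *inference problem of size $S$* is a random pair $(t,o)\in\{\pm1\}^p\times\{\pm1\}^m$ computed from independent uniform bits by Boolean formulas of total size $S$. The error of an estimator $\hat t$ is

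$$e(\hat t)=p^{-1}\mathbb E\|\hat t(o)-t\|^2,$$

and $e^*\in[0,1]$ is its minimum over all estimators.

Fix a noise level $\beta>0$ and an uncertainty level $\varphi\in(0,1]$. With $G\sim\mathcal N(0,1)$, set

$$r_{\rm lin}=\frac{\beta+\varphi}{1+\beta},\qquad r_{\rm or}=(1-\varphi)\frac{\beta}{1+\beta}+\varphi\,\mathbb E\frac{\beta}{G^2+\beta}.$$

For small noise, $r_{\rm lin}\ge\varphi$ while $r_{\rm or}=O(\sqrt\beta)$.

**Theorem 1 (Universality).** *For every inference problem of size $S$ and every $\tau\in(0,1/2)$, there is a blind problem satisfying (A-1)–(A-3), with $p\le D\le\mathrm{poly}(S/\tau)$, such that:*

*(i) $|\mathcal R_{\rm lin}-r_{\rm lin}|\le\tau$ and $|\mathcal R_{\rm or}-r_{\rm or}|\le\tau$.*

*(ii) The Bayes risk satisfies*

$$\big|\mathcal R_{\rm Bayes}-(1-e^*)\,r_{\rm or}-e^*\,r_{\rm lin}\big|\le\tau .$$

*(iii) Every estimator $\hat x$ of size $K$ yields an estimator $\hat t$ of size $\mathrm{poly}(KS/\tau)$ with*

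$$\mathcal R(\hat x)\ \ge\ \big(1-e(\hat t)\big)\,r_{\rm or}+e(\hat t)\,r_{\rm lin}-\tau .$$

*Proof.* See Section 4.2. ∎

A nearly optimal method for Gaussian blind deconvolution is therefore a nearly optimal method for every problem in Definition 1. Both the prior and the likelihood of that problem are stored in the mean and covariance of the kernel.

### 3.1 Encoding by a power spectrum

Under (A-1)–(A-3), the law of $y$ given $A$ depends only on the moduli $|\lambda_\omega|$. We must therefore understand what moduli of Gaussian variables can disclose.

**Definition 2.** Let $g\sim\mathcal N(0,I_q)$, and let $s=\operatorname{sign}g$ and $|g|$ be taken coordinatewise. A random vector $Y$ *encodes* a function $f$ on $\{\pm1\}^q$ with error $\tau$ and tolerance $\nu$ if there are randomized procedures Sim and Dec such that

$$\mathrm{TV}\big((g,Y),\ (g,\mathrm{Sim}(f(s),|g|))\big)\le\tau$$

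and, for every random $\hat Y$ independent of the coins of Dec,

$$\mathbb P\big(\mathrm{Dec}(\hat Y)\ne f(s),\ \|\hat Y-Y\|_\infty\le\nu\big)\le\tau .$$

**Theorem 2 (Encoding by moduli).** *Let $f$ have at most $S$ inputs and be computed by formulas of total size $S$, and let $\tau\in(0,1/2)$. There are complex forms $z_1,\dots,z_N$ in a standard Gaussian vector $h=(g,h')$ such that $(|z_1|,\dots,|z_N|)$ encodes $f$ with error $\tau$. The number of forms, their coefficients, the dimension of $h$, the inverse tolerance and the number of operations of Sim are at most $\mathrm{poly}(S/\tau)$.*

*Proof.* See Section 4.1. ∎

The idea is to compute $f$ through coincidences. Among many independent Gaussian variables, some happen to be close to the successive values in a computation of $f(s)$. Published moduli show which ones, while disclosing almost nothing about $s$. A lock then releases the last value only along successful computations.

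### 3.2 Optimality of the LMMSE among efficient estimators

A *polynomial Gaussian family* is a sequence of problems satisfying (A-1), indexed by $n$, in which the dimensions, means, covariances, $\beta$ and $1/\beta$ are bounded by $\mathrm{poly}(n)$. A function is *one-way* if every polynomial-size circuit family inverts it on a random input with negligible probability.

**Theorem 3.** *The following statements are equivalent.*

*(a) There is a one-way function in $\mathrm{NC}^1$.*

*(b) For some polynomial Gaussian family and some constant $a$, every polynomial-size sequence of estimators satisfies $\mathcal R(\hat x)\ge\mathcal R_{\rm Bayes}+n^{-a}$ for all large $n$.*

*(c) For every $\beta>0$ and $\varphi\in(0,1]$, some polynomial Gaussian family satisfying (A-1)–(A-3) has*

$$\mathcal R_{\rm or}\to r_{\rm or},\qquad \mathcal R_{\rm Bayes}\to r_{\rm or},\qquad \mathcal R_{\rm lin}\to r_{\rm lin},$$

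*and every polynomial-size sequence of estimators satisfies $\mathcal R(\hat x)\ge\mathcal R_{\rm lin}-O(1/n)$.*

*Proof.* See Section 4.3. ∎

Statement (a) follows from the usual hardness assumptions on factoring, discrete logarithms or lattices [18]. The equivalence shows that it is the weakest possible assumption for our conclusion. It also shows that an inverse-polynomial gap in one Gaussian family forces the largest possible gap in another.

These results concern typical measurements under specially designed kernel distributions. The kernels are neither short nor nonnegative, and the polynomials have very large degree. We make no claim about a particular optical system.

## 4 Proofs

We use three published results.

- **(F1)** [18] If $f$ is computed by formulas of total size $S$, there is a function $f'(s,r)$ with $\mathrm{poly}(S)$ inputs and outputs, each output depending on at most four inputs, with two properties. First, $f'(s,r)$ determines $f(s)$. Second, for each $s$ and uniform $r$, a circuit of size $\mathrm{poly}(S)$ samples the law of $f'(s,r)$ exactly from $f(s)$.
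- **(F2)** [19] A one-way function in $\mathrm{NC}^1$ yields a pseudorandom generator in $\mathrm{NC}^1$. This is a length-increasing map whose output on a uniform input is indistinguishable from uniform by polynomial-size circuits, up to negligible advantage.
- **(F3)** [20], in the depth-preserving form given in [18]. Let $F\in\mathrm{NC}^1$, let $r$ be uniform, and let $c$ be a constant. Suppose that every polynomial-size circuit family Inv satisfies $\mathrm{TV}((r,F(r)),(\mathrm{Inv}(F(r)),F(r)))>n^{-c}$ for all large $n$. Then $\mathrm{NC}^1$ contains a one-way function.

Simulators are described with real arithmetic, square roots, comparisons and Gaussian samples. Their comparisons have inverse-polynomial margins with high probability, and their final use is to sample a Gaussian vector with covariance at least $\beta I$. Polynomially many bits of precision therefore suffice to implement them as circuits.

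### 4.1 Proofs for Theorem 2

The first lemma shows that a modulus can tie a Gaussian variable to the square of a hidden quantity while almost concealing that quantity.

**Lemma 1 (Squaring).** *Let $M\ge3$ and $\ell\in\mathbb R$. There is an increasing Lipschitz bijection $\psi_\ell$ of $\mathbb R$, with $\psi_\ell'\ge1/2$ a.e. and $|\psi_\ell(\gamma)-\gamma|\le|\ell|$, such that*

$$\mathrm{KL}\big(\psi_\ell(G)\,\|\,G\big)\le\ell^4/M^2 .$$

*Moreover, whenever $|\ell|,|\gamma|\le M/2$,*

$$\psi_\ell(\gamma)=|M+\gamma+i\ell|-M,\qquad \big|2M(\psi_\ell(\gamma)-\gamma)-\ell^2\big|\le\frac{\ell^2(2|\gamma|+|\ell|)}M.\tag{3}$$

*Proof.* If $|\ell|>M/2$, take the identity. Otherwise put $\psi_\ell(\gamma)=\gamma+\Delta(\gamma)$, where

$$\Delta(\gamma)=\sqrt{(M+\gamma)^2+\ell^2}-(M+\gamma)\qquad(\gamma\ge-M/2),$$

extended by a constant to the left. Then $0\le\Delta\le\min(|\ell|,\ell^2/M)$ and $-2\ell^2/M^2\le\Delta'\le0$. A change of variables and Gaussian integration by parts give

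$$\mathrm{KL}=\mathbb E\big[\Delta^2/2+\Delta'-\log(1+\Delta')\big]\le\mathbb E\big[\Delta^2/2+(\Delta')^2\big]\le\ell^4/M^2 .$$

The inequality in (3) follows from $\Delta=\ell^2/(2M+2\gamma+\Delta)$. ∎

We temporarily allow a stronger kind of observation. A *guarded scheme* is a list of forms $z_j$, possibly constant, together with a list of *items*. An item is a real form from the list, equipped with a nonempty set of inequalities $|z_j|>|z_k|$. It is *open* if all of them hold, and *shut* otherwise.

The *view* consists of all the moduli and the signs of the open items. A realization has *margin* $\mu$ if all moduli lie in $[\mu,1/\mu]$ and the two sides of each inequality differ by at least $\mu$.

**Lemma 2 (Computing by coincidence).** *Let $f:\{\pm1\}^4\to\{\pm1\}$ and let $L$ be a large integer. There is a guarded scheme, with size and coefficients $\mathrm{poly}(L)$, such that:*

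*(a) Jointly with $g$, its view can be simulated from $(f(s),|g|)$ within total variation $O(1/L)$, in $\mathrm{poly}(L)$ operations.*

*(b) With probability $1-O(1/L)$, it has margin $1/\mathrm{poly}(L)$ and a fixed rule recovers $f(s)$ from the list of open items and their signs.*

*Proof.* Every product is a difference of squares. Hence there are an absolute constant $d\ge5$ and affine maps $P_j$ with bounded coefficients such that

$$a_j=s_j\ \ (j\le4),\qquad a_j=P_j(a_1,\dots,a_{j-1})^2\ \ (4<j\le d),\qquad f(s)=P_{d+1}(a_1,\dots,a_d).$$

**Step 1: The scheme.** Put $\eta=L^{-d}$, $N_0=1$ and $M_1=\dots=M_4=1$. Define recursively

$$M_j=L^3N_{j-1}M_{j-1}^4/\eta\ \ (j>4),\qquad N_j=N_{j-1}LM_j/\eta\ \ (j\ge1),$$

and set $\delta=(L^2N_dM_d^2)^{-1}$ and $J=L/\delta^2$. All these numbers and their inverses are $\mathrm{poly}(L)$.

Take a tree of depth $d$ in which each node at depth $j-1$ has $LM_j/\eta$ children. Each node $v$ at depth $j\ge1$ receives an independent standard Gaussian $\gamma_v$ and a form $a_v$, as follows.

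- For $j\le4$, set $a_v=\gamma_v$ and $R_v=s_j\gamma_v$. Publish $|\gamma_v|$ and $|\gamma_v\pm g_j|$. The node *passes* if $1<R_v<1+\eta$. Equivalently, $1<|\gamma_v|<1+\eta$ and $|\gamma_v+g_j|>|\gamma_v-g_j|$.
- For $j>4$, set $a_v=-2M_j\gamma_v$, and let $\ell_v$ be $P_j$ applied to the forms of the ancestors of $v$. Publish $|M_j+\gamma_v+i\ell_v|$, and write it as $M_j+R_v$. The node passes if $0<R_v<\eta/M_j$.

At a leaf $v$, let $\Gamma_v$ be $P_{d+1}$ applied to the forms along its path. Attach $J$ items $\delta\Gamma_v+\gamma_{v,k}$, with fresh standard Gaussians $\gamma_{v,k}$. They are open when every node of the path passes. This condition is a set of inequalities between published moduli and constants.

**Step 2: Open leaves.** For $j>4$ we have $\mathbb E\ell_v^4=O(M_{j-1}^4)$ and $M_j\ge LM_{j-1}$. By Gaussian tails, redefining $R_v=\psi_{\ell_v}(\gamma_v)$ with $M=M_j$ changes nothing outside an event of probability $O(1/L)$. We make this replacement. Given $g$, the node variables $\gamma_v$ are now functions of the $R_v$.

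Given its ancestors, each $R_v$ has density at most $1$. The expected number of open leaves is therefore at most $L^d$.

Along an open path, $a_v=a_j+O(\eta)$ at depth $j$. This is immediate for $j\le4$. For $j>4$, induction gives $\ell_v=O(1)$, hence $\gamma_v=O(1)$, and (3) gives

$$a_v=2M_j(R_v-\gamma_v)-2M_jR_v=\ell_v^2+O(\eta).$$

Thus $\Gamma_v=f(s)+O(\eta)$ at every open leaf.

**Step 3: Simulation.** Let $X_{v,k}$ be the value of an item if it is open, and its absolute value otherwise. The view is a function of $(|g|,R,X)$.

The simulator draws the $R_v$ as independent standard Gaussians, which determines the open leaves. It then draws the $X_{v,k}$ independently, from $\mathcal N(\delta f(s),1)$ at open leaves and from the law of $|G|$ at shut leaves.

The likelihood ratio of $|G+c|$ to $|G|$ at $u$ is $e^{-c^2/2}\cosh(cu)$, with second moment $\cosh(c^2)$. Hence $\mathrm{KL}(|G+c|\,\|\,|G|)\le\log\cosh(c^2)\le c^4/2$. For each $g$, the chain rule and Lemma 1 bound the relative entropy of the true $(R,X)$ with respect to the simulated one by a constant times

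$$\sum_{j=5}^dN_j\frac{M_{j-1}^4}{M_j^2}\;+\;L^dJ\delta^2\eta^2\;+\;N_dJ\delta^4M_d^4=O(L^{-2}).$$

The three terms come from the nodes, the open items and the shut items. Pinsker's inequality proves (a).

**Step 4: Decoding and margin.** By (a), it suffices to argue under the simulated law. Each node above the leaves has a passing child with probability $1-e^{-\Omega(L)}$. An open leaf therefore exists with probability $1-e^{-\Omega(L)}$.

At the first open leaf, each sign equals $f(s)$ with probability at least $1/2+\delta/3$. Their majority is wrong with probability at most $e^{-2L/9}$.

Every nonconstant modulus has bounded density and Gaussian tails. The only comparisons between two nonconstant moduli have gap $2\min(|R_v|,|g_j|)$. A union bound gives the margin. ∎

We now implement the guards by quadratic polynomials. For complex parameters $z,z'$, a *gadget* is a list $O$ of polynomials of degree at most two in the real and imaginary parts of $z,z'$ and in fresh standard Gaussians. Two of those Gaussians, $w$ and $w'$, are its *terminals*, and $O$ includes their squares. Put

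$$b=\operatorname{sign}(ww'),\qquad \bar b=\mathbb E[b\mid O],$$

with $z,z'$ held fixed. All our gadgets have two symmetries:

- The law of $(O,w,w')$ depends on $z,z'$ only through $|z|$ and $|z'|$.
- This law is invariant under $(w,w')\mapsto(-w,-w')$. In particular, the sign of either terminal is uniform and independent of $(O,b)$.

The *basic gadget* with parameter $\kappa>0$ publishes

$$w^2,\qquad w'^2,\qquad T=ww'+\|u\|^2+\xi,\qquad U=\kappa\langle z,u\rangle+\langle z',u'\rangle .\tag{4}$$

Here $u,u'\in\mathbb R^2\cong\mathbb C$ and $\xi\in\mathbb R$ are fresh standard Gaussians. Rotation invariance of $u$ and $u'$ gives the first symmetry, and the second is immediate.

Two independent gadgets can be joined in two ways, both of which preserve the symmetries.

- *In series:* also publish $w_1'w_2$, and use the terminals $w_1,w_2'$. The new bit is $b_1b_2$ times a published sign that is independent of $(O_1,b_1,O_2,b_2)$.
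- *In parallel:* also publish $w_1w_2$ and $w_1'w_2'$, and use the terminals $w_1,w_1'$. The new bit is $b_1$. The new data amount to $b_1b_2$ and an independent uniform sign.

We call these additional products *links*.

**Lemma 3 (Lock).** *For $\mu,\zeta\in(0,1)$ there is a series–parallel combination of $\mathrm{poly}(1/(\mu\zeta))$ basic gadgets, with a common $\kappa\in(0,1]$, such that:*

*(a) If $|z|=|z'|=1$, then $b$ can be guessed from $O$ with error probability at most $\zeta$.*

*(b) If $0<(1+\mu^2)|z|\le|z'|$, then $\mathbb E|\bar b|\le\zeta$.*

*Proof.* **Step 1: A small entropy gap.** After rotating $u$ and $u'$, we have $U/|z'|=\rho u_1+u_1'$, where $\rho=\kappa|z|/|z'|$. Let $H(\rho)=H(b\mid O)$ for the basic gadget. Decreasing $\rho$ amounts to adding noise and rescaling. Thus $H$ is nonincreasing, and $\mathbb E|\bar b|$ is nondecreasing in $\rho$ for every combination of basic gadgets.

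We claim that $H(1)<H(0)$. Indeed,

$$\mathbb E[u_1^2\mid w,w',T]=\tfrac12\,\mathbb E\big[\|u\|^2\ \big|\ \|u\|^2+\xi=T-ww'\big].$$

The posterior mean of a nondegenerate variable in Gaussian noise is strictly increasing in the observation. Given $(w^2,w'^2,T)$, both values of $b$ have positive probability, and they give $u_1+u_1'$ different second moments. This proves the claim.

Also, $H(0)-H(\rho)\le\frac12\log_2(1+\rho^2)$. Hence $H(\rho_0)>H(1)$ for some absolute constant $\rho_0\in(0,1)$. Cover $[\rho_0,1]$ by $O(\mu^{-2})$ consecutive intervals with endpoint ratio $1+\mu^2$. One of them gives $\kappa\in[\rho_0,1]$ such that

$$H(\kappa_-)-H(\kappa)\ge c_0\mu^2,\qquad \kappa_-=\kappa/(1+\mu^2),\tag{5}$$

where $c_0>0$ is absolute.

**Step 2: Polarization.** For a gadget put $\theta=\sqrt{1-\bar b^2}$ and $Z=\mathbb E\theta$. The binary entropy of a probability $\pi$ lies between $4\pi(1-\pi)$ and its square root, so $Z^2\le H\le Z$.

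Use the superscripts $-$ and $+$ for two identical copies in series and in parallel. The chain rule gives $H^-+H^+=2H$. Bayes' rule gives

$$Z^+=Z^2,\qquad Z^-=\mathbb E\sqrt{\theta_1^2+\theta_2^2-\theta_1^2\theta_2^2}.$$

The last integrand is convex in each variable and is at most $\theta_1+\theta_2-\theta_1\theta_2$. Therefore

$$Z\sqrt{2-Z^2}\le Z^-\le2Z-Z^2 .$$

Let $\Phi(Z)=\sqrt{Z(1-Z)}$. Since $1-Z\sqrt{2-Z^2}\le(1-Z^2)^2/(1+Z)$, we obtain

$$\Phi(Z^+)+\Phi(Z^-)\le\Phi(Z)\Big[\sqrt{Z(1+Z)}+\sqrt{(2-Z)(1-Z^2)}\Big].$$

By Cauchy–Schwarz, the bracket is at most $\sqrt{2(2-Z^2+Z^3)}<2$ on $(0,1)$. It equals $\sqrt2$ at both endpoints. Its maximum on $[0,1]$ is thus $2\Lambda$ for some $\Lambda<1$.

Apply $k$ doublings, each chosen uniformly between series and parallel. The expected entropy is unchanged, and $\mathbb E\Phi(Z)\le\Lambda^k/2$. For $\epsilon\le1/2$, the probability that $Z\in[\epsilon,1-\epsilon]$ is at most $\Lambda^k/\sqrt\epsilon$.

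**Step 3: Choice of the network.** Use the same doublings at $\rho=\kappa_-$ and at $\rho=\kappa$. Suppose that no choice gives both $Z(\kappa_-)>1-\epsilon$ and $Z(\kappa)<\epsilon$. Then the entropy difference is at most $2\epsilon$ whenever both values lie outside $[\epsilon,1-\epsilon]$. By (5),

$$c_0\mu^2\le2\epsilon+2\Lambda^k/\sqrt\epsilon .$$

This fails for $\epsilon=\min(c_0\mu^2/4,\zeta^2/2)$ and some $k=O(\log(1/\epsilon))$. A suitable network with $2^k$ basic gadgets therefore exists. At $\kappa$, its guessing error is at most $Z/2$. At $\kappa_-$, and hence below it, $\mathbb E|\bar b|\le\sqrt{1-Z(\kappa_-)^2}\le\zeta$. ∎

**Lemma 4 (Removing the guards).** *Every $f:\{\pm1\}^4\to\{\pm1\}$ is encoded, with error $O(1/L)$, by a list $Q$ of real quadratic polynomials in a standard Gaussian vector. Each polynomial is a form plus at most four products of real forms. The size, coefficients, inverse tolerance and simulation cost are $\mathrm{poly}(L)$.*

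*Proof.* Start from the scheme of Lemma 2, with margin $\mu$, and publish every $|z_j|^2$. For each item $\ell$, take a fresh lock with parameters $(z_j,z_k)$ for each of its inequalities $|z_j|>|z_k|$. Join these locks in series, with resulting terminals $w,w'$. Publish their data, together with $\ell w$ and $w'$.

Choose $\zeta$ to be $1/L$ divided by the total number of locks. We condition on a realization of the scheme with margin $\mu$.

**Simulation.** Given the view, run this construction with the parameters $z_j$ replaced by $|z_j|$, and with $\ell$ replaced by $|\ell|$ at shut items. The first replacement does not affect the law.

The data of an item are a function of $|\ell|$, $O$, $\operatorname{sign}(\ell)\,b$ and the independent sign of $w'$. The second replacement therefore costs at most

$$\mathrm{TV}\big((O,b),(O,-b)\big)=\mathbb E|\bar b| .$$

In a series connection, $|\bar b|$ is the product of the values for the individual locks. At a shut item, one lock satisfies the hypothesis of Lemma 3(b), so the cost is at most $\zeta$. Composing with the simulator of Lemma 2 proves the first requirement of Definition 2.

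**Decoding.** The decoder adds independent $\mathcal N(0,\sigma^2)$ noise to its input, where $\sigma=1/\mathrm{poly}(L)$ is chosen below. Set the tolerance to $\sigma/L$ divided by the number of coordinates of $Q$. Up to an error $1/L$, we may then assume that the decoder holds the exact $Q$ plus this independent noise.

Outside an event of probability $\mathrm{poly}(L)\sigma^{1/4}$, it identifies the open items and reads the signs of all links, of $\ell w$ and of $w'$ correctly. It remains to guess the bit of each lock belonging to an open item.

Let $r>r'$ be its estimates of $|z|>|z'|$ for such a lock. In each basic gadget it replaces the noisy value $\tilde U$ by

$$V=\tilde U/r+\sqrt{1-r'^2/r^2}\;G',$$

where $G'$ is a fresh standard Gaussian. We compare the resulting data with those of an exact gadget with $|z|=|z'|=1$, jointly with the signs of its terminals.

- Given $u$, the variable $V$ is Gaussian with mean $\kappa u_1|z|/r$ and variance $1+(|z'|^2+\sigma^2-r'^2)/r^2$. Replacing its law by $\mathcal N(\kappa u_1,1)$ costs $\mathrm{poly}(L)\sigma$ in total variation on average.
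- Shifting a $\chi_1^2$ variable by $c$ changes its law by at most $\sqrt{|c|}$ in total variation. The noisy squared terminals thus have the correct law up to $O(\sqrt\sigma)$.
- Replacing the terminals by the signed square roots of their noisy squares moves the conditional mean of $T$ by $O(\sqrt\sigma)$ on average. The unit Gaussian $\xi$ absorbs this shift and the noise on $T$, at cost $O(\sqrt\sigma)$.

Given the estimates of the moduli, the basic gadgets are independent, so these costs add. For sufficiently small $\sigma=1/\mathrm{poly}(L)$, their sum is $O(1/L)$.

The rule of Lemma 3(a) needs only the basic data and the signs of the links. It therefore recovers all the required bits with probability $1-O(1/L)$. Finally,

$$\operatorname{sign}\ell=\operatorname{sign}(\ell w)\;b\;\operatorname{sign}w',$$

and Lemma 2(b) gives $f(s)$. ∎

**Proof of Theorem 2.** Apply (F1), using signs of fresh Gaussians as the additional bits. Their absolute values are independent of all signs, so the simulator can draw them itself. Apply Lemma 4 to each output of $f'$, with independent auxiliary variables and $L=\mathrm{poly}(S/\tau)$. This encodes $f$ by quadratic polynomials, with error $\tau/2$ and some tolerance $\nu_0=1/\mathrm{poly}(S/\tau)$.

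It remains to replace polynomials by moduli. Write each polynomial as

$$Q=\ell_0+\sum_{k=1}^{8}\sigma_k\ell_k^2,$$

with real forms $\ell_k$ and signs $\sigma_k$. Using fresh standard Gaussians $\gamma_k$ and $\xi$, publish instead

$$M+R_k=|M+\gamma_k+i\ell_k|,\qquad W=\Big|M^2+\ell_0+\nu\xi-2M\sum_k\sigma_k\gamma_k\Big| .$$

Except with probability $\mathrm{poly}(S/\tau)/M$, the last form is positive and (3) applies. Then

$$\tilde Q:=W-M^2+2M\sum_k\sigma_kR_k=Q+\nu\xi+E,\qquad |E|\le\frac1M\sum_k\ell_k^2(2|\gamma_k|+|\ell_k|),$$

where $E$ does not depend on $\xi$.

Condition on the original Gaussian vector. The term $\nu\xi$ absorbs $E$, and Lemma 1 compares the $R_k$ with standard Gaussians. The law of $(R,\tilde Q)$ is therefore within $\mathrm{poly}(S/\tau)/(M\nu)$, on average, of

$$\mathcal N(0,I_8)\otimes\mathcal N(Q,\nu^2).$$

Thus the moduli can be simulated from $Q$.

Conversely, moduli known within $\nu/M$ give $Q$ within $O(\nu)+\nu|\xi|+|E|$. First take $\nu$ smaller than $\nu_0$ by a sufficiently large polynomial factor. Then take $M$ to be a sufficiently large polynomial. The additional simulation and decoding errors, summed over all polynomials, are at most $\tau/2$. ∎

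### 4.2 Proof of Theorem 1

We prove the assertions with errors $O(\sqrt\tau)$, which suffices after changing $\tau$.

**Step 1: Making the targets input bits.** Let $r$ be the uniform bits that generate $(t,o)$. Put $s=(s_1,\dots,s_p,r)$, with fresh uniform signs $s_i$, and define

$$f(s)=\big((s_it_i)_{i\le p},\ o\big).$$

The first component is uniform and independent of $(t,o)$. Multiplication by it converts estimators of $(s_i)_{i\le p}$ from $f(s)$ into estimators of $t$ from $o$, and conversely, with the same error. We work with the former problem, and take $g$ and $z_1,\dots,z_N$ from Theorem 2.

**Step 2: The kernel.** Let $D=2F+1$, $\lambda_0=1$ and $\lambda_{-\omega}=\overline{\lambda_\omega}$. Divide the frequencies $1,\dots,F$ into:

- $N$ *coding bands* of size $n_0$, with $\lambda_\omega=z_j/(\mathbb E|z_j|^2)^{1/2}$ on band $j$;
- $p$ *target bands* of size $n_1=\lfloor\varphi(F-Nn_0)/p\rfloor$, with $\lambda_\omega=g_i$ on band $i$;
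- the remaining frequencies, with $\lambda_\omega=1$.

The kernel is real and affine in $h$, so (A-1)–(A-3) hold.

Given $h$, the Fourier coefficients of $y$ at $1,\dots,F$ are independent circular Gaussians with variances $|\lambda_\omega|^2+\beta$. Consequently, jointly with $g$, the vector $y$ can be simulated from $(f(s),|g|)$ within total variation $\tau$.

The average energy on a coding band estimates $|\lambda_\omega|^2+\beta$ with mean square error $O(1/n_0)$. A polynomial $n_0$ therefore allows $f(s)$ to be decoded from $y$ with error probability at most $2\tau$.

Finally, take $F=\mathrm{poly}(S/\tau)$ so large that $(Nn_0+p)/F\le\tau$ and $n_1\ge\tau^{-6}$. The target bands occupy a fraction $\varphi+O(\tau)$ of the spectrum. Assertion (i) follows from (2).

**Step 3: The lower bound.** Let $x^{\rm or}=\mathbb E[x\mid y,A]$. By orthogonality,

$$\mathcal R(\hat x)=\mathcal R_{\rm or}+D^{-1}\mathbb E\|\hat x-x^{\rm or}\|^2.\tag{6}$$

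Let $\Pi_i$ be the orthogonal projection on target band $i$ and its mirror image. Then

$$\Pi_ix^{\rm or}=s_iv_i,\qquad v_i=\frac{|g_i|}{g_i^2+\beta}\,\Pi_iy .$$

Put $c_i=g_i^2/(g_i^2+\beta)$ and $\bar c=\mathbb Ec_i$. Then $\|v_i\|^2/c_i$ has law $\chi^2_{2n_1}$, and $\varphi\bar c=r_{\rm lin}-r_{\rm or}$.

Let $T_i$ be $\langle\hat x,v_i\rangle/\|v_i\|^2$ clipped to $[-1,1]$. It is computed from $y$ and $|g|$, and

$$\frac1D\mathbb E\|\hat x-x^{\rm or}\|^2\ge\frac1D\sum_i\mathbb E\big[\|v_i\|^2(T_i-s_i)^2\big]\ge\frac\varphi p\sum_i\mathbb E\big[c_i(T_i-s_i)^2\big]-O(\tau).$$

The integrands on the right are bounded, so replacing $y$ by its simulation costs $O(\tau)$. After this replacement, $(c_i,T_i)$ is independent of $s$ given $f(s)$. Jensen's inequality gives

$$\mathbb E\big[c_i(T_i-s_i)^2\big]\ge\bar c\;\mathbb E(\bar T_i-s_i)^2,\qquad \bar T_i=\mathbb E[c_iT_i\mid f(s)]/\bar c .$$

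Define $\hat t_i$ by averaging $c_iT_i/\bar c$ over $\lceil\tau^{-2}\rceil$ independent simulations, each with fresh $|g|$, and clipping to $[-1,1]$. It is within $O(\tau)$ of $\bar T_i$ in $L^2$. Together with (6), this proves (iii). The same argument applies to estimators of unrestricted size, and gives the lower bound in (ii).

**Step 4: The upper bound.** Decode $f(s)$, and estimate each $|g_i|$ from the energy of its band. On target band $i$, output $\mathbb E[s_i\mid f(s)]\,v_i$ with these estimates substituted. Output zero on the coding bands and $y/(1+\beta)$ on the remaining frequencies.

The function $u\mapsto u/(u^2+\beta)$ is bounded and Lipschitz, and the average band energies have bounded second moments. By Cauchy–Schwarz, the substitutions change the risk by $O(\sqrt\tau)$. Since $|g|$ and $s$ are independent, the last term of (6) equals $\varphi\bar c\,e^*+O(\sqrt\tau)$. This proves (ii). ∎

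### 4.3 Proof of Theorem 3

**(a) implies (c).** Concatenate $n$ independent copies of the generator in (F2). This gives a generator $\mathsf G\in\mathrm{NC}^1$ whose output is at least $n$ bits longer than its input.

Let $t_1,\dots,t_n$ be independent uniform signs. For each $i$, let $o_i$ be $\mathsf G$ applied to a fresh uniform seed if $t_i=1$, and a uniform string otherwise. This is an inference problem of polynomial size.

Testing membership in the range of $\mathsf G$ shows that $e^*\le4\cdot2^{-n}$. For a polynomial-size $\hat t$ with values in $[-1,1]^n$, pseudorandomness makes $\max_i\mathbb E[\hat t_it_i]$ negligible. Hence $e(\hat t)\ge1-O(1/n)$. Theorem 1 with $\tau=1/n$ gives (c).

**(c) implies (b).** This follows from $r_{\rm lin}>r_{\rm or}$.

**(b) implies (a).** Let $\delta=n^{-c}$, for a constant $c$ chosen below. Write $[y]$ for $y$ rounded to a grid of inverse-polynomial mesh, and let $y'$ be uniform in the same cell. Given $(x,A)$, the vector $y$ has covariance $\beta I$. For a sufficiently fine mesh, we therefore have

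$$\mathrm{TV}\big((x,y),(x,y')\big)\le\delta.\tag{7}$$

The coordinates of $(x,y)$ are polynomials of degree at most two in standard Gaussians. Each Gaussian can be approximated to inverse-polynomial accuracy by a table indexed by $O(\log n)$ uniform bits. Table lookup, multiplication and iterated addition are in $\mathrm{NC}^1$.

We thus obtain $\mathrm{NC}^1$ functions $\tilde x(r)$ and $F(r)$ of uniform bits, and a coupling under which $F(r)=[y]$ and $\|\tilde x(r)-x\|\le\delta$ with probability $1-\delta$. Truncating the Gaussians at $n$ ensures that $\|\tilde x\|\le B$, where $B=\mathrm{poly}(n)$ does not depend on $c$. By (7), the optimal risk for estimating $\tilde x(r)$ from $F(r)$ is at most $\mathcal R_{\rm Bayes}+O(B^2\delta)$.

Suppose that a polynomial-size Inv achieves distance at most $\delta$ in (F3) for infinitely many $n$. Averaging $\tilde x(\mathrm{Inv}(F(r)))$ over $\lceil1/\delta\rceil$ independent runs then approximates $\mathbb E[\tilde x(r)\mid F(r)]$ with mean square error $O(B^2\delta)$. Applied to $[y]$, this is a polynomial-size estimator with risk at most $\mathcal R_{\rm Bayes}+O(B^2\delta)$.

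For large $c$, this contradicts (b). The hypothesis of (F3) therefore holds, and (a) follows. ∎

## 5 Conclusions and Outlook

With a known operator, Gaussian reconstruction amounts to solving a linear system. With a Gaussian convolution kernel, it contains every inference problem sampled by formulas. If one-way functions of logarithmic depth exist, the operator uncertainty term of [1] can be absent from the Bayes risk and still be unavoidable for every efficient estimator. A general guarantee that neural networks improve on the blind LMMSE must then use structure beyond Gaussianity, a common Fourier basis, good conditioning and a source condition.

Two questions remain open. The first is whether universality persists for short nonnegative kernels. The second is which conditions on the kernel covariance make the blind MMSE efficiently computable.
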